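\documentclass[a4paper,11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the risk bound for\\ Lipschitz binary regression with KL loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avital, Efremenko, Kontorovich, Toplin and Waggoner proved a uniform
generalization bound for truncated Lipschitz hypotheses on a doubling metric
space under logarithmic loss. We give a short, elementary proof of their
theorem, with an explicit constant that does not depend on the dimension.
Once the bound is stated for functions that are Lipschitz only within the
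cells of a partition, it serves as its own induction hypothesis. The only
probabilistic tools are the variance of a binomial variable and one
application of McDiarmid's inequality.
\end{abstract}

\section{Introduction}

In binary regression, a learner predicts the probability that a point
receives the label $1$. When the points lie in a general metric space, a
natural way to limit overfitting is to require the prediction to be
Lipschitz. Avital et al.~\cite{AEKTW} studied this model under logarithmic
loss. Their main statistical result \cite[Theorem 6.1]{AEKTW} bounds the gap
between true and empirical risk, uniformly over Lipschitz hypotheses that
stay away from $0$ and $1$. That theorem is the subject of this note; we do
not revisit their optimization algorithm or their lower bounds.

\paragraph{Problem setting.}
As in \cite{AEKTW}, $(\X,\rho)$ is a metric space of diameter $1$ and doubling
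dimension $d<\infty$. The sample $(X_i,Y_i)_{i\in[n]}$ is drawn iid from an
arbitrary Borel probability measure $\mu$ on $\calZ=\X\times\{0,1\}$, and
$\mu_n$ is its empirical measure. For $0<\theta\le1/2$, let $\calH_{L,\theta}$
be the class of $L$-Lipschitz functions $h:\X\to[\theta,1-\theta]$. The loss,
risk and empirical risk of $h$ are
\[
\ell_h(x,y)=-y\ln h(x)-(1-y)\ln(1-h(x)),\qquad
R(h)=\int\ell_h\,d\mu,\qquad R_n(h)=\int\ell_h\,d\mu_n .
\]
The theorem of Avital et al.\ says that for $L\ge1$, with probability at least
$1-\delta$, all $h\in\calH_{L,\theta}$ satisfy
\begin{equation}\label{eq:source}
R(h)-R_n(h)\le O\left(\frac1\theta\Big(\frac{L^d}{n}\Big)^{\frac1{d+1}}\right)
+3\ln\frac1\theta\,\sqrt{\frac{\ln(2/\delta)}{2n}} .
\end{equation}

\paragraph{Our contributions.}
\begin{itemize}
\item A deviation bound for piecewise Lipschitz functions, stated so that a
single induction step proves it (Lemma~\ref{lem:main}). The step is to
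subtract a constant on each cell, double what remains, and halve the radius
of the cells.
\item As a consequence, a two-sided form of \eqref{eq:source} with constant
$48$, by the same argument for every $d\ge1$ (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

The proof in \cite{AEKTW} follows the Rademacher approach to Lipschitz classes
of \cite{LB} and \cite[Theorem 4.3]{GKK}. It symmetrizes, applies McDiarmid's
inequality twice, and removes the loss by Talagrand's contraction principle.
It then covers the function class with the help of a Lipschitz extension
theorem, inserts the estimate into Dudley's entropy integral, and optimizes
the cutoff. As written, this last computation divides by $d-1$ and so omits
$d=1$. Of these ingredients we keep only the first use of McDiarmid's
inequality.

A more elementary route to \eqref{eq:source}, and the closest to ours, comes
from the convergence of empirical measures in the bounded-Lipschitz and
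Wasserstein distances. It goes back to Dudley~\cite{Dudley} and is developed
for metric spaces in \cite{BLG,WB} and, recently, \cite{DFM}.
Kloeckner~\cite[Section 2]{Kloeckner} gives a particularly direct version on
the cube. These proofs set up a hierarchy of partitions, decompose the function
or the transport along it, and bound each level by binomial variances. They
then sum over the levels and choose the depth, with a result that depends on
whether $d$ is below, at or above $2$. For $d>1$ they give a better rate in $n$
than \eqref{eq:source}.

We take from this second line of work both the approximation by cellwise
constants and the binomial estimate, and unwinding our induction would produce
a decomposition of the same kind. The simplification lies in the choice of
induction hypothesis. Because it involves only the number of cells, we handle
just one refinement, and there is no expansion to write down, no sum over
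levels, no depth to choose and no case distinction on $d$. The better rates
can be read off from the same step (Appendix~\ref{app:rates}).

Recursion over subdivisions is itself classical for subadditive Euclidean
functionals. Rhee's growth bound~\cite{Rhee} is an example, and
\cite[Proposition 12]{BB} is a one-step inequality for bipartite functionals
such as matching, akin to our \eqref{eq:step}, which is there iterated over
nested partitions. Subtracting an approximation and rescaling the remainder is
familiar from the proof of the Tietze extension theorem.

\section{Technical Background}

\paragraph{Doubling dimension.}
We have $d=\log_2\lambda$, where $\lambda$ is the least integer such that
$\lambda$ balls of radius $r/2$ suffice to cover any ball of radius $r$, for
every $r>0$. Since $\X$ has more than one point, $\lambda\ge2$ and $d\ge1$.
A finite cover by balls yields a Borel partition: assign each point to the
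first ball containing it and discard empty cells.

\paragraph{Measurability.}
We write $\mu f=\int f\,d\mu$. Since $\X$ is totally bounded, every function
class below has a countable dense subset in the uniform norm. Suprema may be
taken over that subset, so they are measurable.

\paragraph{Bounded differences.}
McDiarmid's inequality~\cite{McDiarmid} states the following. Let $\Phi$ be a
measurable function of $n$ independent random variables that changes by at most
$c$ when any one of them is changed. Then for $0<\delta<1$, with probability at
least $1-\delta$,
\begin{equation}\label{eq:mcd}
\Phi\le\E\Phi+c\sqrt{\tfrac n2\ln(1/\delta)} .
\end{equation}

\section{Upper bound}

We prove the following statement, which implies \eqref{eq:source}.

\begin{theorem}\label{thm:main}
Let $L\ge1$, $0<\theta\le1/2$, $0<\delta<1$ and $n\ge1$. With probability at
least $1-\delta$,
\[
\sup_{h\in\calH_{L,\theta}}|R(h)-R_n(h)|
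\le\frac{48}{\theta}\Big(\frac{L^d}{n}\Big)^{\frac1{d+1}}
+\ln\frac1\theta\,\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{theorem}

\subsection{Piecewise Lipschitz function classes}

Call a finite, non-random Borel partition $P$ of $\calZ$ an
\emph{$L$-partition} if each cell lies in a set $B\times\{y\}$, where $B$ is a
ball of radius $1/(4L)$. Let $\F(P,L)$ be the class of functions
$f:\calZ\to[-1,1]$ that are $L$-Lipschitz in $x$ on each cell. Nothing is
required across cells. Put
\[
D(P,L)=\E\sup_{f\in\F(P,L)}|\mu f-\mu_nf| .
\]

\begin{lemma}\label{lem:main}
For every integer $J\ge1$, every $L>0$ and every $L$-partition $P$ with at most
$J$ cells,
\[
D(P,L)\le6\,(J/n)^{\frac1{d+1}} .
\]
\end{lemma}

\begin{proof}
By the doubling property, $P$ can be refined to a $2L$-partition $P'$ with at
most $2^dJ$ cells. Fix a point $z_A$ in each cell $A\in P$. Given
$f\in\F(P,L)$, define $g=2(f-f(z_A))$ on $A$. Then $g$ is $2L$-Lipschitz on $A$,
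and $|g|\le1$ because $A$ has diameter at most $1/(2L)$. Hence
$g\in\F(P',2L)$, and since $|f(z_A)|\le1$,
\[
|\mu f-\mu_nf|\le\sum_{A\in P}|\mu(A)-\mu_n(A)|+\tfrac12|\mu g-\mu_ng| .
\]
Each $n\mu_n(A)$ is binomial, so the sum has expectation at most
$\sum_A\sqrt{\mu(A)/n}$, which is at most $\sqrt{J/n}$ by Cauchy--Schwarz.
Therefore
\begin{equation}\label{eq:step}
D(P,L)\le\sqrt{J/n}+\tfrac12D(P',2L).
\end{equation}

We now use downward induction on $J$, for all $P$ and $L$ at once. Let
$u=(J/n)^{1/(d+1)}$. Since $D(P,L)\le2$, the lemma holds whenever $u\ge1/3$,
and in particular for all $J\ge n$. If $u<1/3$, then \eqref{eq:step} and the
lemma for the larger integer $2^dJ$ give
\[
D(P,L)\le\Big(u^{\frac{d-1}2}+3\cdot2^{\frac d{d+1}}\Big)u
\le\Big(\frac2{d+1}+3+\frac{3d}{d+1}\Big)u\le6u .
\]
The middle inequality uses $u^t\le e^{-t}\le1/(1+t)$ for $t=\frac{d-1}2\ge0$,
and $2^s\le1+s$ for $s=\frac d{d+1}\in[0,1]$.
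\end{proof}

\subsection{Application to the KL loss}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be the integer with $4L<2^k\le8L$. The space $\X$ is a ball of radius
$2^k/(4L)>1$, so $k$ uses of the doubling property cover it by $2^{kd}$ balls
of radius $1/(4L)$. Taking this cover once for each label gives an
$L$-partition $P$ with at most $J=2\cdot2^{kd}\le8^{d+1}L^d$ cells.

On $[\theta,1-\theta]$, the functions $-\ln t$ and $-\ln(1-t)$ are
$(1/\theta)$-Lipschitz and take values in
$[0,\ln(1/\theta)]\subseteq[0,1/\theta]$. Thus $\theta\ell_h\in\F(P,L)$ for
every $h\in\calH_{L,\theta}$. Writing
$\Phi=\sup_{h\in\calH_{L,\theta}}|R(h)-R_n(h)|$, we obtain from
Lemma~\ref{lem:main} that
\[
\E\Phi\le\frac{D(P,L)}\theta\le\frac{48}\theta\Big(\frac{L^d}n\Big)^{\frac1{d+1}} .
\]
Changing one sample point changes each $R_n(h)$, and hence $\Phi$, by at most
$c=\ln(1/\theta)/n$. Now apply \eqref{eq:mcd}.
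\end{proof}

\subsection{Dependence on the truncation}

The factor $1/\theta$ was kept to match \eqref{eq:source}, and it can be
reduced. Let $b=\ln(1/\theta)$ and $L'=L/(\theta b)\ge1$. The function
$\ell_h/b$ takes values in $[0,1]$ and is $L'$-Lipschitz in $x$. The proof
above, with $L'$ and $\ell_h/b$ in place of $L$ and $\theta\ell_h$, replaces the
first term in Theorem~\ref{thm:main} by the smaller quantity
\[
48\left(\frac{L^d\ln(1/\theta)}{\theta^d\,n}\right)^{\frac1{d+1}} .
\]

\appendix

\section{Other rates from the same step}\label{app:rates}

This appendix is not needed for Theorem~\ref{thm:main}. Suppose that
$\psi\ge2$ on $[1,2^d)$ and that $\psi(s)=\sqrt s+\frac12\psi(2^ds)$ for
$0<s<1$. Downward induction with \eqref{eq:step} then gives
$D(P,L)\le\psi(J/n)$ for all $J<2^dn$. With $q=2^{d/2-1}$, take
\[
\psi(s)=
\begin{cases}
\sqrt s/(1-q), & 1\le d<2,\\
(3-\log_4s)\sqrt s, & d=2,\\
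(4q\,s^{1/d}-\sqrt s)/(q-1), & d>2.
\end{cases}
\]
The functional equation holds by substitution. The bound $\psi\ge2$ on
$[1,2^d)$ follows from $q>1/2$, from $\log_4s<1$ and from $\sqrt s<2q$,
respectively. For fixed $L$ and $d$, this recovers the known rates $n^{-1/2}$,
$n^{-1/2}\ln n$ and $n^{-1/d}$ of the partition method \cite{BLG,Kloeckner,DFM}.

\end{document}
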